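# Integrating Out Time: Minimax Exponents for Cumulative Incidence with Multi-Index Spline Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep competing-risks models such as M2M-FSurv expand each cause-specific density in B-splines. Their theory assumes that the coefficients are compositional functions of the covariates. A cumulative incidence function (CIF) averages many such coefficients and need not be compositional. We ask how accurately it can be estimated.

We assume densities bounded above and below, conditionally independent censoring with a positive at-risk probability, and approximation error $O(M^{-\beta})$ by $M$ quasi-uniform B-splines of order at least $\beta$. Suppose the coefficients are $s$-Hölder functions of $d$ linear indices of $p$ covariates, with $s>d/2$. We prove that the minimax squared risk is, up to logarithms,

$$n^{-\frac{4s+d_*-d}{4s+2d_*}},\qquad d_*=\operatorname{median}\{d,\ s/\beta,\ 2p-d\}.$$

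For $p>d$, the regression exponent is therefore attainable exactly when $\beta\ge s/d$. We also give an upper bound for every composite Hölder coefficient class, and show that its exponent is sharp for a family of nonlinear features. The estimator needs no censoring model, but it is not computationally efficient.

## 1 Introduction

The main output of a competing-risks model is the probability that a given event occurs by a given time. M2M-FSurv (Anonymous, 2027) obtains it by integrating a B-spline density with covariate-dependent coefficients. Its Theorem 4.1 proves consistency of a feedforward version when each coefficient lies in a composite Hölder class. The conclusion passes from densities to CIFs by Cauchy–Schwarz.

How far can the conclusion about CIFs be improved? Suppose the coefficient class has metric entropy of order $\eta^{-a}$. Estimating one function from the class has squared risk $n^{-2/(2+a)}$. The usual likelihood bound for the whole density is $n^{-2/(2+a+1/\beta)}$, and Cauchy–Schwarz transfers this slower bound to the CIF.

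In classical smoothness classes, integrating over time removes the cost of the time variable. Compositional classes are not convex, however, and the features that matter early in follow-up may differ from those that matter later. We show that integration then removes only part of the cost in general.

We make three contributions. First, we give a CIF estimator that improves polynomially on the integrated density bound for every composite Hölder class. Second, we determine the minimax exponent for multi-index coefficients, for all $s,d,p$ and all $\beta$ up to the spline order. Third, we show that the general upper bound is also sharp for a family of nonparametric features with a univariate outer function of smoothness $1/2<s\le1$.

## 2 Related Work

**Compositional survival models.** Schmidt-Hieber (2020) established regression rates for composite Hölder classes, and Zhong et al. (2021) used these classes in survival analysis. Ben Arie & Gorfine (2025) impose compositional structure on a hazard component. Ghosal et al. (2026) impose it directly on a survival treatment contrast at each time. Here, as in Anonymous (2027), the structure belongs to the density coefficients, and the target does not inherit it.

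**Linear functionals on nonconvex sets.** Cai & Low (2004) study scalar functionals on unions of convex sets. Collier & Dalalyan (2017) study the sum of many vectors, most of which vanish. Our target is a sum of many functions, each with its own unknown features.

**Convex hulls.** We use Maurey's sampling argument (Pisier, 1981) at several scales, as in entropy bounds for convex hulls (Carl et al., 1999). Nearly orthogonal ridge functions are a known tool for lower bounds (Siegel & Xu, 2024). For $s=2$ and $d=1$, our slowest regime has the exponent $(p+3)/(2p+3)$ found by Parhi & Nowak (2023) for shallow ReLU networks. To our knowledge, the intermediate regime and its two thresholds are new.

**Statistical tools.** We combine Aalen's (1989) least-squares estimator with selection by pairwise tests (Birgé, 2006; Baraud et al., 2017). The lower bounds use the information inequality of Russo & Zou (2016). One construction uses a second-moment calculation familiar from spiked tensors (Montanari et al., 2015).

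## 3 Methodology

### 3.1 Problem Formulation

Scale the horizon to one. Let $W\in[0,1]^p$ be the covariate, $T$ the event time, $J\in\{1,\dots,K\}$ its cause, and $C$ the censoring time. We observe $n$ independent copies of $(W,Y,\Delta)$, where $Y=\min(T,C,1)$ and $\Delta=J\,1\{T\le\min(C,1)\}$. Put

$$R(u)=1\{Y\ge u\},\qquad N_k(u)=1\{Y\le u,\Delta=k\}.$$

The true densities, CIFs and survival function are $f_{0k}$, $F_{0k}$ and $S_0$.

Let $\theta_{M,1},\dots,\theta_{M,M}$ be B-splines of fixed order $q\ge\beta>0$ that sum to one. The knots are quasi-uniform: supports have length $O(1/M)$, and an interval of length $1/M$ meets boundedly many of them. We adopt the three distributional assumptions of Anonymous (2027).

**Assumption 1.** Given $W$, $C$ is independent of $(T,J)$, and $P(C\ge1\mid W)\ge g_*>0$.

**Assumption 2.** $0<f_-\le f_{0k}\le f_+$ and $S_0(1\mid w)\ge s_*>0$.

**Assumption 3.** For every $M\ge q$ and every $k$, there are $c_1,\dots,c_M$ in a class $\mathcal H$ with

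$$\sup_{t,w}\Big|f_{0k}(t\mid w)-\sum_l\theta_{M,l}(t)c_l(w)\Big|\le C_{\rm sp}M^{-\beta}.$$

Let $\mathcal F$ be the set of densities satisfying Assumptions 2 and 3. Define

$$\|F\|_*^2=E_W\sum_k\sup_{t\le1}|F_k(t\mid W)|^2,\qquad \mathfrak R_n=\inf_{\widehat F}\sup E\|\widehat F-F_0\|_*^2 .$$

The supremum is over $f_0\in\mathcal F$, all covariate laws, and all censoring laws satisfying Assumption 1. Estimators may be randomized. The corresponding survival loss is at most $K$ times the CIF loss.

Below, $\|\cdot\|$ is the $L^2(P_W)$ norm. Constants depend only on the fixed model parameters, and $\widetilde O$ hides powers of $\log n$.

### 3.2 Model Description

Let $\mathcal G$ be a class of measurable feature maps from $[0,1]^p$ to a fixed cube in $\mathbb R^d$. Let $C^s(\varrho)$ be the Hölder ball of radius $\varrho$ on that cube. For fixed $\nu\ge1$, set

$$\mathcal H=\Big\{\sum_{j=1}^{\nu}h_j\circ g_j:\ h_j\in C^s(\varrho),\ g_j\in\mathcal G\Big\}.$$

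Assume that, for some $a_0\ge0$ and all $0<\eta\le1$,

$$\log N\big(\eta^{1/(s\wedge1)},\mathcal G,\|\cdot\|_\infty\big)\lesssim\eta^{-a_0}\log(2/\eta).\tag{1}$$

Put $a=\max(a_0,d/s)$. To exclude degenerate models, assume that some $c_0\in(f_-,f_+)$ satisfies $Kc_0<1-s_*$ and $c_0<\varrho$.

**Composite Hölder coefficients.** Suppose the components at level $\ell=0,\dots,L$ have smoothness $\zeta_\ell$ and use $p_\ell^*$ variables. Take $\nu=1$, $s=\zeta_L$ and $d=p_L^*$. Covering each inner component gives (1) with

$$a_0=\max_{\ell<L}\frac{p_\ell^*}{\zeta_\ell\prod_{j>\ell}(\zeta_j\wedge1)}.$$

**Multi-index coefficients.** Here $d\le p$, $\mathcal G=\{w\mapsto Vw:V\in[-1,1]^{d\times p}\}$, and $a_0=0$.

**Nonlinear features.** Let $w=(w_0,\dots,w_k)$ and $\Psi(z)=\operatorname{sign}(\prod_jz_j)\min_j|z_j|$. For $\zeta>1$, let $\mathcal G_{k,\zeta}$ consist of the maps

$$w\mapsto w_0+\Psi\big(g_1(w_0+\ell w_1),\dots,g_k(w_0+\ell w_k)\big),$$

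where $\ell\in[0,1]$ and each $g_j$ is in the unit ball of $C^\zeta[0,2]$. Since $\Psi$ is Lipschitz, (1) holds for $s\le1$ with $d=1$ and $a_0=1/(\zeta s)$.

### 3.3 Model Framework

We build a finite list of curves and then select one. A candidate guesses the features on a random subset of time bins and fits the outer functions there from the data. Guessing a bin therefore costs only the entropy of its features. Entire density slices are guessed at a further set of times, to correct the bias.

**Feature libraries.** A $(\delta,M)$-library is a finite set $\mathcal L$ of maps $\psi:[0,1]^p\to\mathbb R^D$, with $|\psi|\lesssim1$, that has the following property. For every $f\in\mathcal F$ and each of the $M$ equal time bins, some $\psi\in\mathcal L$ approximates all slices $f_k(u\mid\cdot)$ in that bin. Precisely, each slice is uniformly within $O(\delta)$ of some $c^\top\psi$ with $|c|^2\lesssim D$.

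**Sample splitting.** Split the data into $\lceil\log n\rceil+3$ parts of size $n'\asymp n/\log n$.

- One part gives a pilot $\widetilde f$, the likelihood maximizer over a minimal sup-norm $\delta_f$-net of $\mathcal F$, where $\delta_f=n^{-1/(2+a+1/\beta)}$.
- One part is a design sample, with empirical measure $\mathbb P_0$.
- One part is reserved for selection.
- The others have empirical measures $\mathbb P_1,\dots,\mathbb P_{\lceil\log n\rceil}$.

**Random times.** Fix a divisor $m$ of $M$. Group the bins into $m$ equal consecutive strata, and pick one bin uniformly and independently in each. Let $\omega=M/m$ on the picked bins and $\omega=0$ elsewhere.

Fix $\epsilon\in[1/n,\delta]$. Put $\eta_l=2^{-l}\delta$ for $l=0,\dots,l_*$, stopping at the first value at most $\epsilon$, and let $m_l=\lceil\eta_l^2/\epsilon^2\rceil$. Independently draw $\tau_{li}$ uniformly from $((i-1)/m_l,i/m_l]$, for $i\le m_l$.

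**Codes.** Let $\mathcal N_l$ be a minimal sup-norm $\eta_l$-net of all slices of members of $\mathcal F$, and let $\mathcal N_{-1}=\{0\}$. A code assigns a library element to each bin that is picked or contains some $\tau_{li}$. It also specifies functions $z_{lik}\in\mathcal N_l-\mathcal N_{l-1}$.

Write $\psi_u$ for the element assigned to the bin of $u$. With $\gamma=C_0\log n/n'$ and $C_0$ large, define

$$H_u=\gamma I+\mathbb P_0[R(u)\psi_u\psi_u^\top],\qquad \Pi_uz=\psi_u^\top H_u^{-1}\mathbb P_0[R(u)\psi_uz].$$

**Candidate curves.** For each code, start from $F^{(0)}=0$ and iterate

$$\begin{aligned}F_k^{(j)}(t\mid w)={}&\int_0^t(1-\omega(u))\widetilde f_k(u\mid w)\,du+\sum_l\frac1{m_l}\sum_{i:\,\tau_{li}\le t}\big[(I-\Pi_{\tau_{li}})z_{lik}\big](w)\\&+\mathbb P_j\int_0^t\omega(u)\,\psi_u(w)^\top H_u^{-1}\psi_u(W)\,S^{(j-1)}(u\mid W)\,dN_k(u).\end{aligned}\tag{2}$$

Here $S^{(j)}$ is $1-\sum_kF_k^{(j)}$ clipped to $[0,1]$.

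Let $\mathcal V$ be the compact set of absolutely continuous paths with $F_k(0)=0$, $0\le F_k'\le f_+$ and $\sum_kF_k(1)\le1-s_*$. At each $w$, round the last iterate to the nearest member of a fixed finite $1/n$-net of $\mathcal V$. Call the resulting list $\mathcal C$.

### 3.4 Selection

Each candidate has cumulative hazards $\Lambda_k=\int dF_k/S$. For two candidates $F,F'$ and each $w$, choose a cause $k$ and an interval $(t_0,t_1]$ that maximize the absolute increment of $\Lambda_k-\Lambda_k'$. Make the same choice for both orders of the pair. Let $\sigma(w)$ be the signed increment, and put

$$Z_{F,F'}=\sigma(W)\int_{(t_0,t_1]}\Big\{\tfrac12R(u)\,d(\Lambda_k+\Lambda_k')(u\mid W)-dN_k(u)\Big\}.$$

The estimator $\widehat F$ minimizes $\max_{F'\in\mathcal C}\overline Z_{F,F'}$ over $F\in\mathcal C$, where the bar denotes the average over the selection sample.

## 4 Theoretical Analysis

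For $\bar a\ge a>0$, define

$$r(a,\bar a)=\begin{cases}\dfrac{4+\bar a-a}{4+2\bar a},&a<2,\\[2mm]\dfrac2{2+a},&a\ge2.\end{cases}$$

All statements are under the conditions of Sections 3.1 and 3.2, for large $n$.

### 4.1 Upper bound

**Theorem 4.1 (General features).** With $\bar a=\max(a,\ a_0+1/\beta)$,

$$\mathfrak R_n=\widetilde O\big(n^{-r(a,\bar a)}\big).$$

Since $\bar a\le a+1/\beta$, this exponent always exceeds $2/(2+a+1/\beta)$. It equals the regression exponent whenever $d/s\ge a_0+1/\beta$.

### 4.2 Minimax results

**Theorem 4.2 (Multi-index coefficients).** For multi-index coefficients, let $d_*=\operatorname{median}\{d,s/\beta,2p-d\}$ and $r=r(d/s,d_*/s)$. Then

$$n^{-r}\lesssim\mathfrak R_n=\widetilde O(n^{-r}).$$

Explicitly, $r=2s/(2s+d)$ if $s\le d/2$. If $s>d/2$, then

$$r=\begin{cases}\dfrac{2s}{2s+d},&\beta\ge\dfrac sd,\\[3mm]\dfrac12+\Big(1-\dfrac d{2s}\Big)\dfrac\beta{2\beta+1},&\dfrac s{2p-d}\le\beta\le\dfrac sd,\\[3mm]\dfrac{2s+p-d}{2s+2p-d},&\beta\le\dfrac s{2p-d}.\end{cases}$$

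**Theorem 4.3 (Nonlinear features).** Let $1/2<s\le1$, $\nu\ge2$, $\zeta>1$, $k\ge\zeta s/\beta$ and $\mathcal G=\mathcal G_{k,\zeta}$. Then $\mathfrak R_n\gtrsim n^{-r(a,\bar a)}$, with $\bar a$ as in Theorem 4.1. Hence the exponent in Theorem 4.1 cannot be improved for any $1\le a<2$ and $0<a_0<a$.

Both lower bounds hold with uniform covariates and no censoring before the horizon. They hold already for estimating $F_{01}(1/2\mid\cdot)$ or $S_0(1/2\mid\cdot)$ in $L^2$, and they apply to every larger coefficient class.

In the hard instances, the features change from bin to bin, and each bin carries too little information to identify them. Their average nevertheless contains a high-dimensional signal. The proofs are in the Appendix.

## 5 Examples

Table 1 considers single-index coefficients with $s=2$ and cubic splines. The regression exponent is $4/5$ in every row.

**Table 1:** Exponents of $1/n$ in the squared CIF risk.

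| $\beta$ | $p$ | Integrated density bound | Minimax exponent |
|---|---|---|---|
| $2$ | $\ge2$ | $2/3$ | $4/5$ |
| $1$ | $\ge2$ | $4/7$ | $3/4$ |
| $1/2$ | $2$ | $4/9$ | $5/7$ |
| $1/2$ | $\ge3$ | $4/9$ | $11/16$ |

The last two rows show that the ambient dimension can affect the exponent, although every coefficient depends on a single index.

## 6 Conclusion

Under the distributional assumptions of M2M-FSurv, CIFs can be estimated polynomially faster than the integrated density bound indicates. For multi-index coefficients, we determined the exact exponent and the time smoothness needed to recover the regression exponent.

**Limitations.** The bounds match only up to logarithms. The estimator uses the model parameters and searches a very large list. We do not determine the rate of the trained M2M-FSurv network, and we do not claim that Theorem 4.1 is sharp for every composite Hölder class.

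## A Appendix

### A.1 Preliminary lemmas

The Hölder ball has sup-norm entropy $O(\eta^{-d/s})$. By (1), $\mathcal H$ has entropy $O(\eta^{-a}\log(2/\eta))$. Every slice is a uniform limit of convex combinations of at most $q$ members of $\mathcal H$, so the slices obey the same bound. Applying Assumption 3 with $M\asymp\eta^{-1/\beta}$ gives entropy $O(\eta^{-a-1/\beta}\log(2/\eta))$ for $\mathcal F$.

**Lemma A.1 (Pilot).** $E\sum_k\int_0^1\|\widetilde f_k(u\mid\cdot)-f_{0k}(u\mid\cdot)\|^2du=\widetilde O(\delta_f^2)$.

*Proof.* We use the standard finite-net argument (cf. Barron & Cover, 1991). Let $\mathcal N$ be the net, $\ell_f$ the observed-data likelihood ratio against $f_0$, and $\alpha_f=E\sqrt{\ell_f}$. Then

$$E\sum_{f\in\mathcal N}\alpha_f^{-n'}\prod_{i\le n'}\sqrt{\ell_f(W_i,Y_i,\Delta_i)}=|\mathcal N|.$$

Jensen's inequality and likelihood maximization give

$$E[-2\log\alpha_{\widetilde f}]\le\min_{f\in\mathcal N}{\rm KL}(P_{f_0}\|P_f)+2\log|\mathcal N|/n'.$$

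For the nearest net point, Assumption 2 gives $|\ell_f-1|\lesssim\delta_f$, so its divergence is $O(\delta_f^2)$. The second term is $\widetilde O(\delta_f^2)$.

Finally, $-2\log\alpha_f$ dominates the squared Hellinger distance. The observed events contribute at least $g_*/(4f_+)$ times the squared density error to that distance. ∎

**Lemma A.2 (Stratified sampling).** Divide $[0,1]$ into $m$ equal intervals. Let $\mu$ be a sum of independent nonnegative random measures, one on each interval, each with mass $1/m$ and with Lebesgue measure on that interval as its mean. Then

$$E\sup_t\Big|\int_{[0,t]}x\,d\mu-\int_0^tx\,du\Big|^2\le\frac{36}m\int_0^1x^2du.$$

*Proof.* Let $V_i=\int|x|\,(d\mu+du)$ over interval $i$. Cauchy–Schwarz gives $\sum_iEV_i^2\le4m^{-1}\int x^2$. The errors over whole intervals are independent, centered and bounded by $V_i$. By Doob's inequality, their maximal partial sum has second moment at most $4\sum_iEV_i^2$. The remaining partial interval contributes at most $\max_iV_i$. ∎

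**Lemma A.3 (Selection).** Conditionally on the list,

$$E\|\widehat F-F_0\|_*^2\lesssim x:=\min_{F\in\mathcal C}\|F-F_0\|_*^2+\log(n|\mathcal C|)/n'.$$

*Proof.* On $\mathcal V$, uniform distances between CIFs and between cumulative hazards are equivalent. To see this, use $S=\exp(-\sum_k\Lambda_k)$ and integrate the first terms by parts in

$$\Lambda_k-\Lambda_k'=\int\frac{d(F_k-F_k')}S+\int\Big(\frac1S-\frac1{S'}\Big)dF_k',$$

$$F_k-F_k'=\int S\,d(\Lambda_k-\Lambda_k')+\int(S-S')\,d\Lambda_k'.$$

Here primes label the second candidate. It follows that $\|\sigma\|\asymp\|F-F'\|_*$.

Fix $w$, and let $X(u)$ be the increment of $\Lambda_k-\Lambda_k'$ over $(t_0,u]$. We have $\sigma X(u)\ge0$ on $[t_0,t_1]$, since otherwise $(u,t_1]$ would have a larger absolute increment. Therefore

$$\sigma\int_{t_0}^{t_1}R\,dX\ge\sigma^2R(1).$$

Given $W$, $dN_k$ and $R\,d\Lambda_{0k}$ have the same mean. Also $|\int_{t_0}^{t_1}R\,d(\Lambda_k-\Lambda_{0k})|\le2\sup_t|\Lambda_k-\Lambda_{0k}|$. Since $E[R(1)\mid W]\ge g_*s_*$,

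$$EZ_{F,F'}\le-c\|F-F'\|_*^2+C\|F-F'\|_*\|F-F_0\|_*.$$

Moreover, $|Z_{F,F'}|\lesssim|\sigma(W)|\lesssim1$. Let $F^*$ be the best candidate. Bernstein's inequality and a union bound give, with probability at least $1-1/n$,

$$\overline Z_{F^*,F'}\le-c'\|F^*-F'\|_*^2+C'x\quad\text{for all }F'\in\mathcal C.$$

By antisymmetry and the definition of $\widehat F$, we then have $-\overline Z_{F^*,\widehat F}=\overline Z_{\widehat F,F^*}\le C'x$. Thus $\|F^*-\widehat F\|_*^2\lesssim x$. On the complementary event the loss is bounded. ∎

### A.2 Proofs of the upper bounds

**Proposition A.4.** For a $(\delta,M)$-library with $M$ and $D$ at most polynomial in $n$, the risk of $\widehat F$ is

$$\widetilde O\Big(\epsilon^2+\frac{MD}{mn}+1\{m<M\}\frac{\delta_f^2+\delta^2}m+\frac{m\log|\mathcal L|+\sum_lm_l(\log|\mathcal L|+\eta_l^{-a})}n\Big).\tag{3}$$

*Proof.* Counting codes shows that the last term bounds $\log|\mathcal C|/n'$ up to logarithms. By Lemma A.3, it suffices to find one accurate candidate.

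On every bin, fix a library element suitable for $f_0$. This defines $\psi_u$, $H_u$ and $\Pi_u$ for all $u$. Suppress the cause and write $f_u=f_{0k}(u\mid\cdot)$. Let $\pi_lf_u$ be its first nearest point in $\mathcal N_l$. Use the code with these library elements and with $z_{lik}=\pi_lf_{\tau_{li}}-\pi_{l-1}f_{\tau_{li}}$.

*Step 1: the design matrices.* We use the matrix Chernoff bound (Tropp, 2012). Suppose independent positive semidefinite $D\times D$ matrices have norms at most $b$ and means summing to $I$. Then their sum dominates $I/2$, except with probability at most $D\exp(-1/(8b))$.

On a given bin, put $\Gamma=E[R(1)\psi\psi^\top]+\gamma I$. Apply the bound to the matrices

$$\Gamma^{-1/2}\big(R_i(1)\psi(W_i)\psi(W_i)^\top+\gamma I\big)\Gamma^{-1/2}/n',$$

whose norms are $O(1/(C_0\log n))$. Take a union bound over bins and use $R(u)\ge R(1)$. With probability at least $1-1/n$,

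$$H_u\succeq c(\Sigma_u+\gamma I)\quad\text{for all }u,\qquad\Sigma_u=E[\psi_u\psi_u^\top].\tag{4}$$

Rounded candidates have bounded loss, so we restrict all remaining expectations to this event.

On (4), $\|\psi_u^\top H_u^{-1}x\|^2\lesssim x^\top H_u^{-1}x$. Since $x^\top H_u^{-1}x=\sup_c(c^\top x)^2/(c^\top H_uc)$, Cauchy–Schwarz gives

$$\|\Pi_uz\|\lesssim\|z\|_\infty,\qquad\big\|\psi_u^\top H_u^{-1}E_W[\psi_uz]\big\|\lesssim\|z\|.\tag{5}$$

Also $(I-\Pi_u)(c^\top\psi_u)=\gamma\psi_u^\top H_u^{-1}c$, which has squared norm $O(\gamma|c|^2)$. The library property now yields

$$\|(I-\Pi_u)f_u\|^2\lesssim\delta^2+\gamma D.\tag{6}$$

*Step 2: decomposition.* Let $P$ denote expectation over a fresh observation. Then $F_k^{(j)}-F_{0k}=E_1+E_2+E_3+E_4$, where

- $E_1$ is the second term of (2) minus $\int_0^t(I-\Pi_u)f_u\,du$;
- $E_2=\int_0^t(\omega-1)(\Pi_uf_u-\widetilde f_u)\,du$;
- $E_3$ is the last term of (2) with $\mathbb P_j$ replaced by $\mathbb P_j-P$;
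- $E_4=\int_0^t\omega\,v_u\,du$, with

$$v_u=\psi_u^\top H_u^{-1}\Big\{P\big[R(u)\psi_uf_uS^{(j-1)}(u)/S_0(u)\big]-\mathbb P_0[R(u)\psi_uf_u]\Big\}.$$

*Step 3: sampling errors.* At level $l$ and each $w$, apply Lemma A.2 to $u\mapsto[(I-\Pi_u)(\pi_lf_u-\pi_{l-1}f_u)](w)$. By (5) and (6), its squared $L^2(P_W)$ norm is $O(\eta_l^2+\gamma D)$. The remainder $(I-\Pi_u)(f_u-\pi_{l_*}f_u)$ has norm $O(\epsilon)$. There are $O(\log n)$ levels, so

$$E\|E_1\|_*^2=\widetilde O(\epsilon^2+D/n).$$

Lemmas A.1 and A.2, together with (6), give

$$E\|E_2\|_*^2=\widetilde O\big((\delta_f^2+\delta^2+D/n)/m\big).$$

If $m=M$, then $E_2=0$.

*Step 4: event noise.* Condition on everything except sample $j$, and fix $w$. Then $E_3$ is a centered average of independent processes $\xi_i(w)1\{Y_i\le t\}$. Symmetrize, order the $Y_i$, and apply Doob's inequality. The expected squared supremum is at most $16E\xi_1(w)^2/n'$. Integrating over $w$ and using (4) gives

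$$E\|E_3\|_*^2\lesssim\frac1{n'}\int_0^1\omega^2\operatorname{tr}\big(H_u^{-1}\Sigma_uH_u^{-1}\Sigma_u\big)du\lesssim\frac{MD}{mn'}.$$

*Step 5: iteration.* Put $x_u=(\mathbb P_0-P)[R(u)\psi_uf_u]$. By (4) and (5),

$$\|v_u\|^2\lesssim\|S^{(j-1)}(u)-S_0(u)\|^2+x_u^\top(\Sigma_u+\gamma I)^{-1}x_u.$$

The last term is independent of $\omega$ and has mean $O(D/n')$. Since $\int\omega=1$, we have $\sup_{t'\le t}|E_4(t')|^2\le\int_0^t\omega v_u^2\,du$.

Condition on the pilot, the design sample and the random times. Let $e_j(t)$ be the conditional risk of $F^{(j)}$, with the supremum restricted to $[0,t]$. We have shown that

$$e_j(t)\le X+C\int_0^t\omega(u)e_{j-1}(u)\,du.$$

Here $X$ does not depend on $j$ or $t$, and $EX$ is bounded by the first three terms of (3). Since $e_0\le1$, induction gives $e_j(1)\le X\exp(C)+C^j/j!$. For $j=\lceil\log n\rceil$, the last term is $O(1/n)$. Rounding at most doubles the distance to $F_0$ and adds $O(1/n)$. ∎

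**Proof of Theorem 4.1.** If $a\ge2$, use $\mathcal L=\{0\}$, $\delta=M=m=D=1$ and $\epsilon=n^{-1/(2+a)}$. Then $\sum_lm_l\eta_l^{-a}=\widetilde O(\epsilon^{-a})$, and (3) is $\widetilde O(\epsilon^2)$.

If $a<2$, set

$$\delta=n^{-1/(2+\bar a)},\qquad Q\asymp\delta^{-(\bar a-a)/2},\quad Q\ge1,\qquad\epsilon^2=\delta^2/Q\asymp n^{-r(a,\bar a)}.\tag{7}$$

Then

$$\sum_lm_l\eta_l^{-a}\lesssim Q\delta^{-a}\asymp\delta^{-(\bar a+a)/2}\asymp n\epsilon^2.\tag{8}$$

Partition the feature cube into cubes of side comparable to $\delta^{1/s}$. Let $\varphi$ list the rescaled monomials of degree less than $s$ on these cubes, each extended by zero. By Taylor's theorem, every outer function is uniformly within $O(\delta)$ of a combination of them with bounded coefficients.

Take a power of two $M\asymp\delta^{-1/\beta}$. On each bin, Assumption 3 involves boundedly many coefficient maps. Concatenating that many maps $\varphi\circ g$, with each $g$ in a $\delta^{1/(s\wedge1)}$-net of $\mathcal G$, therefore gives a library with

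$$D\lesssim\delta^{-a},\qquad\log|\mathcal L|=\widetilde O(\delta^{-a_0}).$$

Since $\bar a\le a+1/\beta$, we have $M\gtrsim Q^2$ and $\delta\le\delta_f$. Hence $\delta_f^2=\delta_f^{-a-1/\beta}/n\lesssim M\delta^{-a}/n$.

Choose a divisor $m\asymp M/Q$. By (8), the second and third terms of (3) are $O(\epsilon^2)$. Finally, $\bar a\ge a_0+1/\beta$ gives

$$m\delta^{-a_0}\lesssim\delta^{-\bar a}/Q\asymp n\epsilon^2.$$

Together with (8) and $a_0\le a$, this bounds the last term. ∎

**Proof of the upper bound in Theorem 4.2.** Theorem 4.1 covers every case except $s>d/2$ with $\beta<s/(2p-d)$. In that case use (7) with $\bar a=(2p-d)/s$.

Multi-index functions lie in a fixed $s$-Hölder ball on $[0,1]^p$. The piecewise monomials in all $p$ variables therefore form a one-element library, with $M=m=1$ and

$$D\asymp\delta^{-p/s}=\delta^{-(\bar a+a)/2}.$$

By (8), the bound (3) is $\widetilde O(\epsilon^2)$. ∎

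### A.3 A lower-bound lemma

From now on, $W$ is uniform. Cut its cube into $L$ equal slabs along the first coordinate. Write $[U_1,\dots,U_L]$ for the function obtained by compressing $U_j$ affinely onto slab $j$.

**Lemma A.5.** Fix $c_1,C_1>0$. Let $\delta$ be a fixed negative power of $n$, let $M=\lfloor\delta^{-1/\beta}\rfloor$, and let $B,L,P,Q$ be positive integers at most polynomial in $n$.

Let $\Theta\sim N(0,I_P)$. Let $U$ be a random function, jointly distributed with $\Theta$, that has finitely many possible values and satisfies $|U|\le1$. Let $U'$ be a conditionally independent copy given $\Theta$. Suppose that:

1. $c_0+x[U_1,\dots,U_L]\in\mathcal H$ for all $|x|\le c_1\delta$ and all possible values $U_j$ of $U$;
2. $E\exp(\lambda\langle U,U'\rangle)\le\exp(C_1\lambda/Q)$ for $0\le\lambda\le c_1B$;
3. some functions $v_1,\dots,v_P$ satisfy Bessel's inequality $\sum_\alpha\langle z,v_\alpha\rangle^2\le\|z\|^2$ for all $z$, and $E\sum_\alpha\Theta_\alpha\langle U,v_\alpha\rangle\ge c_1\sqrt{P/Q}$;
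4. $Q\le C_1M$ and $n\delta^2\le C_1L\min(MB,PQ)$.

Then, even without censoring before the horizon, the minimax squared $L^2$ risk for $F_{01}(1/2\mid\cdot)$ or $S_0(1/2\mid\cdot)$ is $\gtrsim\delta^2/Q$.

*Proof. Step 1: the prior.* Fix a nonzero smooth $b:\mathbb R\to[0,1]$ supported in $[1/4,3/4]$. For $i\le M$, put

$$b_i(t)=b(2Mt-i+1)-b(2Mt-M-i+1).$$

Draw independent copies $\Theta^1,\dots,\Theta^L$, collectively denoted $\boldsymbol\Theta$. Given these, draw $U_{ij}$ independently from the law of $U$ given $\Theta=\Theta^j$. With $A=c_2\delta$ and $c_2$ small, set

$$f_1(t\mid w)=c_0+A\sum_ib_i(t)[U_{i1},\dots,U_{iL}](w),\qquad f_k=c_0\quad(k\ge2).$$

Assumption 2 holds for large $n$.

We check Assumption 3 with $M'$ basis functions. Choose $C_2\ge1$ so that, when $M'>C_2M$, each B-spline support meets at most one time bump. For $M'\le C_2M$, the constant $c_0$ has error at most $A\lesssim c_2(M')^{-\beta}$.

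For $M'>C_2M$, use the standard spline quasi-interpolant (DeVore & Lorentz, 1993). It is linear and reproduces constants. Each coefficient is bounded by a constant times the supremum of the function on the corresponding support. Its uniform error is $O((M')^{-q})$ times the supremum of the $q$th derivative.

The coefficients for $f_1$ therefore have the form in condition 1, with $|x|\lesssim A$. The error is $O(A(M/M')^q)\lesssim c_2(M')^{-\beta}$. So $f\in\mathcal F$ when $c_2$ is small.

*Step 2: the information in the data.* Cell $(i,j)$ consists of cause-one events with $W$ in slab $j$ and with time in the $i$th interval of length $1/(2M)$ in either half of $[0,1]$. Its probability is $c_0/(ML)$ for every draw from the prior. The distribution outside these cells is also fixed.

Within a cell, the density relative to the uniform law is $1+Ab_iU_{ij}/c_0$. Two such densities have inner product $1+\kappa A^2\langle U,U'\rangle$, where $\kappa=c_0^{-2}\int b^2$. Given $\boldsymbol\Theta$ and all cell labels, different cells are independent.

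Consider a cell with $N$ observations. By ${\rm KL}\le\log(1+\chi^2)$ and Jensen's inequality, its divergence from the uniform product law, averaged over $\boldsymbol\Theta$, is at most

$$\log E\big(1+\kappa A^2\langle U,U'\rangle\big)^N\le\log E\exp\big(N\kappa A^2\langle U,U'\rangle\big).$$

This is at most $N\kappa A^2$ always. It is at most $C_1N\kappa A^2/Q$ when $N\le N_0:=c_1B/(\kappa A^2)$.

For small $c_2$, condition 4 gives $EN\le N_0/6$. The binomial Chernoff bound then gives $\Pr(N>N_0)\le2^{-N_0}$, which is smaller than every power of $1/n$. Mutual information is bounded by the average divergence from any fixed law. Summing over cells gives

$$I(\boldsymbol\Theta;\text{data})\le CnA^2/Q+o(1)\le C'c_2^2LP+o(1).\tag{9}$$

*Step 3: the information needed.* Put $\bar U_j=M^{-1}\sum_iU_{ij}$. Then

$$F_1(1/2\mid\cdot)=\frac{c_0}2+\frac{A\int b}2\,[\bar U_1,\dots,\bar U_L].$$

Estimating $S(1/2\mid\cdot)$ is equivalent, since the other CIFs are fixed. Define $X_{j\alpha}=\langle\bar U_j,v_\alpha\rangle$. Condition 2 and Jensen's inequality give $E\langle U,U'\rangle\le C_1/Q$. Hence

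$$E|X|^2\le L(1/M+C_1/Q)\lesssim L/Q,\qquad E\langle\boldsymbol\Theta,X\rangle\ge c_1L\sqrt{P/Q}.$$

Suppose an estimator has Bayes risk at most $c_3A^2/Q$. By Bessel's inequality it yields $\widehat X$ with $E|\widehat X-X|^2\lesssim c_3L/Q$. For small $c_3$, Cauchy–Schwarz gives

$$E\langle\boldsymbol\Theta,\widehat X\rangle\ge\tfrac12c_1L\sqrt{P/Q},\qquad E|\widehat X|^2\lesssim L/Q.$$

Under the product of the marginal laws, $\exp(\lambda\langle\boldsymbol\Theta,\widehat X\rangle-\lambda^2|\widehat X|^2/2)$ has mean one. Apply the variational formula for KL divergence and optimize over $\lambda$:

$$I(\boldsymbol\Theta;\text{data})\ge\frac{(E\langle\boldsymbol\Theta,\widehat X\rangle)^2}{2E|\widehat X|^2}\gtrsim LP.$$

The constant does not depend on $c_2$. This contradicts (9) when $c_2$ is small. ∎

### A.4 Proof of the lower bound in Theorem 4.2

Let $a=d/s$. Take $\bar a=d_*/s$ if $a<2$, and $\bar a=a$ otherwise. Define $\delta$ and an integer $Q$ as in (7), so that $\delta^2/Q\asymp n^{-r}$. Put $N=\lceil\delta^{-1/s}\rceil$.

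Since $(\bar a-a)/2\le(p-d)/s$, we can take $Q$ to be the size of a set

$$\mathcal Z\subset N^{-1}\mathbb Z^{p-d}\cap[0,1/(4p)]^{p-d}.$$

When $p=d$, this set is a single point, and the factor $\chi$ below equals one.

Let $\varphi$ be the $d$-fold tensor product of a smooth Meyer wavelet. It is a real Schwartz function with orthonormal integer translates, and $\widehat\varphi(\xi)=0$ for $|\xi_1|<1$. Write $w=(w',w'')\in\mathbb R^d\times\mathbb R^{p-d}$. For $z\in\mathcal Z$ and $i\in\mathbb Z^d\cap[N/2,3N/4]^d$, define

$$V_zw=(w_1+\langle z,w''\rangle,w_2,\dots,w_d),\qquad\varphi_{z,i}(w)=\varphi(NV_zw-i).$$

Integrating over $w'$ first shows that $\|\varphi_{z,i}\|^2\ge N^{-d}/2$ for large $N$.

Choose $\chi\in L^2(\mathbb R^{p-d})$ with $\chi\ge1$ on the unit cube and with Fourier support in $[-1/3,1/3]^{p-d}$. A scaled product of sinc functions suffices. The Fourier transform of $\chi(w'')\varphi_{z,i}(w)$ is supported where

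$$|\xi_1|\ge N,\qquad|\xi''-\xi_1z|_\infty\le1/3.$$

These sets are disjoint for distinct $z$. For equal $z$ and distinct $i$, the functions are orthogonal by integration over $w'$. Thus all the functions $\chi\varphi_{z,i}$ are orthogonal on $\mathbb R^p$. Restricting to the cube gives

$$\Big\|\sum c_{z,i}\varphi_{z,i}\Big\|^2\le\|\chi\|_2^2N^{-d}\sum c_{z,i}^2.$$

By duality, the functions $v_{z,i}=N^{d/2}\varphi_{z,i}/\|\chi\|_2$ satisfy Bessel's inequality. There are $P\asymp QN^d$ of them.

Take $L=1$. Let $U=U_z$, with $z$ uniform on $\mathcal Z$ and independent of $\Theta$, where

$$U_z=\kappa_0\sum_i\operatorname{sign}(\Theta_{z,i})\varphi_{z,i},\qquad\kappa_0^{-1}=\sup_x\sum_{i\in\mathbb Z^d}|\varphi(x-i)|.$$

We verify the four conditions of Lemma A.5.

1. $U_z$ is a function of $V_zw$ with Hölder norm $O(N^s)=O(1/\delta)$.

2. The two directions coincide with probability $1/Q$. For $z'\ne z$, $E\langle U_z,U_{z'}\rangle=0$. Independence of the signs and Bessel's inequality give $\sum_{z'\ne z}E\langle U_z,U_{z'}\rangle^2\lesssim N^{-d}$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, the condition holds with $B=1$. If $\bar a=a$, take $Q=1$; the condition then holds trivially with $B=n$.

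3. Only diagonal terms have nonzero mean, so $E\sum\Theta_{z,i}\langle U,v_{z,i}\rangle\gtrsim N^{d/2}\asymp\sqrt{P/Q}$.

4. We have $n\delta^2=\delta^{-\bar a}\asymp PQ$. If $\bar a>a$, then $\bar a\le1/\beta$, so $n\delta^2$ and $Q$ are both $O(M)$. If $\bar a=a$, use $Q=1$ and $B=n$.

Lemma A.5 gives $\mathfrak R_n\gtrsim n^{-r}$. ∎

### A.5 Proof of Theorem 4.3

Here $a=1/s$ and $a_0=a/\zeta$. The feature class contains $w\mapsto w_0$, so the construction in A.4 with $\mathcal Z=\{0\}$ covers the case $\bar a=a$.

Assume now that $\bar a=a_0+1/\beta>a$, and take $\delta$ from (7). Set

$$B=\big\lceil\delta^{-(\bar a-a)/(2k)}\big\rceil,\quad Q=B^k,\quad L=\lceil\delta^{-a_0}/B\rceil,\quad B'=\lceil\delta^{-a}/L\rceil,\quad P=B'Q.$$

The condition on $k$ gives $B\lesssim\delta^{-a_0}$. Consequently $LB\asymp\delta^{-a_0}$, $LB'\asymp\delta^{-a}$, and $B'\ge B\ge2$ for large $n$. Condition 4 of Lemma A.5 follows, because $Q\lesssim M$ and

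$$n\delta^2\asymp MLB\asymp LPQ.$$

**The random function.** Let $b$ be the bump from Lemma A.5, and fix a small $c_4\in(0,1/4)$. For $i\in\{1,\dots,B\}^k$ and $1\le l\le B'$, define

$$\chi_i(w)=\min_{j\le k}b\big(4B(w_0+w_j/2-1/4)-i_j+1\big),$$

$$\varphi_{l,i}(w)=b\big(4B'w_0-l+1+c_4\chi_i(w)\big)-b\big(4B'w_0-l+1-c_4\chi_i(w)\big).$$

The vector $(w_0,w_0+w_1/2,\dots,w_0+w_k/2)$ has constant density on $[0,1/4]\times[1/4,1/2]^k$. In these coordinates, the $\varphi_{l,i}$ are rescaled copies of one nonzero function on disjoint boxes. They are therefore orthogonal, with squared norm $\kappa_1/P$ for a constant $\kappa_1\in(0,1]$.

Draw independent uniform vectors $\xi^1,\dots,\xi^k\in\{-1,1\}^B$, independent of $\Theta$. Put $X=\xi^1\otimes\dots\otimes\xi^k$. Arrange $\Theta$ in rows $\Theta_l\in\mathbb R^Q$, and set

$$\sigma_l=\operatorname{sign}\langle\Theta_l,X\rangle,\qquad U=\sum_{l,i}\sigma_lX_i\varphi_{l,i}.$$

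**Condition 1.** Index the slabs by $\iota=0,\dots,L-1$, each with its own signs. Define

$$g_j(y)=\frac{c_4}{4LB'}\sum_\iota\sum_{i=1}^B\xi^j_{\iota,i}\,b\big(4B(Ly-\iota-1/4)-i+1\big),$$

$$h(y)=x\sum_{\iota,l}\sigma_{\iota,l}\,b\big(4B'(Ly-\iota)-l+1\big).$$

Their Hölder norms satisfy

$$\|g_j\|_{C^\zeta}\lesssim c_4(LB)^\zeta/(LB')\lesssim c_4,\qquad\|h\|_{C^s}\lesssim|x|/\delta.$$

Let $G=\Psi\big((g_j(w_0+w_j/(2L)))_{j\le k}\big)$. Since $|G|\le c_4/(4LB')$, both $h(w_0+G)$ and $h(w_0-G)$ vanish unless $w_0$ is in the first quarter of a slab. There, in slab coordinates, $4LB'G=c_4\sum_iX_i\chi_i$, with at most one nonzero term. Hence

$$h(w_0+G)-h(w_0-G)=x[U_1,\dots,U_L].$$

Both features belong to $\mathcal G_{k,\zeta}$, since changing the sign of $g_1$ changes the sign of $G$. The outer functions $c_0+h$ and $-h$ give condition 1.

**Condition 2.** We have $\langle U,U'\rangle=\kappa_1\rho\rho'$, where $\rho=\langle X,X'\rangle/Q$ and $\rho'=\langle\sigma,\sigma'\rangle/B'$.

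Given $X$ and $X'$, the signs $\sigma_l\sigma_l'$ are independent with mean $(2/\pi)\arcsin\rho$, whose absolute value is at most $|\rho|$. For $0\le\lambda\le B/8$, Hoeffding's lemma gives

$$E[\exp(\lambda\rho\rho')\mid X,X']\le\exp\big(\lambda\rho^2+\lambda^2\rho^2/(2B')\big)\le\exp(2\lambda\rho^2).$$

Now $\rho=\prod_j\rho_j$, where the $\rho_j$ are independent averages of $B$ uniform signs. For $0\le y\le B/4$,

$$E\exp(y\rho_j^2)\le(1-2y/B)^{-1/2}\le\exp(2y/B).$$

Applying this successively to the $k$ factors gives $E\exp(2\lambda\rho^2)\le\exp(2^{k+1}\lambda/Q)$.

**Condition 3.** Take $v_{l,i}=\varphi_{l,i}/\|\varphi_{l,i}\|$. Then

$$E\sum_{l,i}\Theta_{l,i}\langle U,v_{l,i}\rangle=\sqrt{\frac{\kappa_1}P}\sum_lE|\langle\Theta_l,X\rangle|=\sqrt{\frac{2\kappa_1}\pi}\sqrt{\frac PQ}.$$

Lemma A.5 gives $\mathfrak R_n\gtrsim\delta^2/Q\asymp n^{-r(a,\bar a)}$. ∎
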